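# Last-iterate $o(1/k)$ convergence of the double-proximal augmented Lagrangian method on tame convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double-proximal augmented Lagrangian method (DP-ALM) of Bai, Rao, Han and Sun solves linearly constrained convex problems in finite dimension. When a saddle point exists, its step length is known to be $o(k^{-1/2})$. Keeping the iteration and its parameter region, we prove that the step length, the KKT residual and the objective error of the last iterate are $o(1/k)$ whenever a saddle point exists and the data are definable in an o-minimal structure. Suppose that, in addition, a Hölder error bound with exponent $\alpha\in(0,1)$ holds, as it does for some $\alpha$ on every semialgebraic problem. Then these errors are $O(k^{-1/(1-\alpha)})$, the distance to the limit is $O(k^{-\alpha/(1-\alpha)})$, and the trajectory has finite length. Both exponents are twice those given by the existing theory of averaged iterations, and they are attained for every rational $\alpha$. The constants depend on the problem. An example in $\mathbb R^3$ shows that $o(k^{-1/2})$ cannot be improved without definability.

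**Keywords:** convex optimization, augmented Lagrangian method, nonergodic convergence rate, o-minimal structure, error bound

**Mathematics Subject Classification:** 65K10, 90C25, 47H05, 03C64

## 1 Introduction

We study the convex program
$$\min\ \theta(x)\qquad\text{s.t. } Ax=b,\ x\in\mathbb X. \tag{1}$$
Here $\theta:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, $\mathbb X$ is a closed convex set meeting $\operatorname{dom}\theta$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The instances met in applications are usually *tame*, that is, definable in an o-minimal structure.

- *Example 1.* Linear, quadratic, second-order cone and semidefinite programs have semialgebraic data.
- *Example 2.* So do constrained least squares, basis pursuit and nuclear norm minimization.
- *Example 3.* Logistic regression, entropy and log-determinant problems, and exponential cone programs are definable in the real exponential field, which is o-minimal [19].

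We assume throughout that the Lagrangian $\theta(x)-\langle\lambda,Ax-b\rangle$ has a saddle point on $\mathbb X\times\mathbb R^m$. The analysis in [2] also rests on this hypothesis.

### 1.1 Notations and definitions

We write $w=(x,\lambda)$, $D=n+m$ and $f=\theta+\iota_{\mathbb X}$, where $\iota_{\mathbb X}$ is the indicator function of $\mathbb X$. The set of saddle points is $\Omega^*$, the optimal value is $\theta^*$, the spectral radius is $\rho(\cdot)$, and $\|x\|_G^2=x^\top Gx$.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^p$, called *definable*, with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and coordinate projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph over its domain is.

### 1.2 Related work

Bai, Rao, Han and Sun [2] proved that DP-ALM converges to a saddle point, that the averaged iterates have $O(1/k)$ errors, and that $\|w^{k+1}-w^k\|^2=o(1/k)$. The last iterate is thus guaranteed only the rate $o(k^{-1/2})$. Closely related parameter conditions appear in [3, 12], and Upadhyaya [17] has since obtained convergence for a wider range of extrapolation parameters.

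The exponent $1/2$ is optimal in the worst case for the proximal point method [11] and for Douglas–Rachford splitting in Hilbert space [9]. Chen et al. [8] recently showed that averaging does not give ADMM a uniform $O(1/k)$ KKT residual. That order can be reached by changing the iteration, for instance by Halpern anchoring [15].

For an unchanged iteration, faster rates have been derived from error bounds. The closest result we know is that of Borwein, Li and Tam [5]. For an averaged map $T$ with $\operatorname{dist}(w,\operatorname{Fix}T)\le C\|w-Tw\|^\alpha$ on bounded sets and $\alpha\in(0,1)$, it gives
$$\|w^k-w^\infty\|=O\big(k^{-\frac{\alpha}{2(1-\alpha)}}\big),\qquad\text{and hence}\qquad \|w^{k+1}-w^k\|=O\big(k^{-\frac1{2(1-\alpha)}}\big).$$
The second bound is weaker than $O(1/k)$ when $\alpha<1/2$. Liu and Lourenço [16] extend this approach beyond Hölder bounds. For semidefinite programs, Jiang [13] proves local linear convergence of the primal-dual hybrid gradient method under regularity assumptions, and exhibits an instance with sublinear convergence.

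For descent methods on tame functions, the Kurdyka–Łojasiewicz inequality [14] gives finite length and sharper exponents [1]. That argument needs a function that decreases along the iterates and whose slope controls the step. Primal-dual iterates can rotate around a saddle point, and the argument does not apply to them. To our knowledge, the rates below are new even for semidefinite programs.

### 1.3 The algorithm and contributions

After its two proximal terms are added together, DP-ALM reads
$$\begin{cases}x^{k+1}=\arg\min\limits_{x\in\mathbb X}\big\{\theta(x)-\langle\lambda^k,Ax\rangle+\frac{\tau r}2\|x-x^k\|^2\big\},\\[2pt] \lambda^{k+1}=\lambda^k-\beta\big[\gamma(Ax^{k+1}-b)+A(x^{k+1}-x^k)\big].\end{cases}\tag{2}$$
We write $w^{k+1}=Tw^k$ and require
$$\beta,\tau,r>0,\qquad \gamma\in(0,2),\qquad \tau r>\tfrac{2+\gamma}{4}\,\beta\rho(A^\top A).\tag{3}$$
This covers the whole parameter region of the convergence theorems for (2) in [2]. Our contributions are as follows.

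♣ **The rate $o(1/k)$.** If $\theta$ and $\mathbb X$ are definable, then the step length, KKT residual and objective error of the last iterate are $o(1/k)$ (Theorem 1(i)). In the squared form used in [2, Theorem 3 and Remark 2], $o(1/k)$ becomes $o(1/k^2)$. No uniqueness, strict complementarity or growth condition is needed.

♣ **Doubled exponents and finite length.** For definable data with a Hölder error bound, both exponents displayed in Section 1.2 are doubled. In particular, the trajectory has finite length on every semialgebraic problem with a saddle point (Theorem 1(ii), (iii)).

♣ **Optimality.** The new exponents are attained (Section 4.1). Without definability, $o(k^{-1/2})$ is optimal even for a single problem in $\mathbb R^3$ (Section 4.2).

These rates are asymptotic, and their constants depend on the problem and the starting point. They do not contradict the worst-case bounds cited above.

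The proof shows that a trajectory much longer than its distance to the limit must rotate, with little damping, at some time scale $h$. Monotonicity makes it costly for $h$ to change along a continuous family of such rotations, and o-minimality supplies the families. Selecting worst points along a definable curve is Kurdyka's idea [14]. The convexified graph in Section 2.3 comes from the theory of convex representations of monotone operators [6, 10].

### 1.4 Connections with primal-dual methods

Scheme (2) is the Chambolle–Pock method [7] with primal step $1/(\tau r)$, dual step $\beta\gamma$ and extrapolation $1/\gamma$. In the variable $\mu=\lambda+\beta(Ax-b)$ it is the linearized augmented Lagrangian method of [12]. Our main estimate, Proposition 1, holds for every definable averaged map that has a fixed point. It therefore also applies to Douglas–Rachford splitting with definable data.

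## 2 Technical preliminaries

### 2.1 Facts from tame geometry

Facts (O1)–(O3) can be found in [18], and (O4) in [4].

**(O1)** Sets and functions given by first-order formulas in definable data are definable. This includes closures, suprema, gradients, proximity operators and, by Carathéodory's theorem, convex hulls.

**(O2)** For a definable real function $g(v,h)$ there is an integer $M$ with the following property. For each $v$, at most $M$ points divide $\mathbb R$ into open intervals on each of which $g(v,\cdot)$ is either undefined, or continuous and weakly monotone. In particular, a definable function on $(0,1]$ is continuous and monotone near $0$.

**(O3)** A definable family of nonempty sets has a definable selection.

**(O4)** Let $g_1,g_2$ be continuous and semialgebraic on a compact semialgebraic set, with $g_2^{-1}(0)\subseteq g_1^{-1}(0)$. Then $|g_1|\le C|g_2|^\alpha$ for some $\alpha\in(0,1)$. Also, a positive semialgebraic function on $(0,1]$ is asymptotic at $0$ to $cv^\alpha$ for some $c>0$ and some rational $\alpha$.

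### 2.2 Basic matrices and properties

Define
$$R=\tau r\mathbf I-\tfrac{\beta\gamma}2A^\top A,\qquad \|w\|_H^2=\|x\|_R^2+\tfrac1{\beta\gamma}\|\lambda+\beta Ax\|^2 .$$
Under (3), both $R$ and $H$ are positive definite. This $H$ is the matrix of [2] with its auxiliary parameter set to $\gamma/2$, and the next lemma is a two-trajectory form of the contraction inequality there. Put $F=\mathbf I-T$.

**Lemma 1.** *Under (3), $\operatorname{Fix}T=\Omega^*$, and there is $c>0$ such that for all $w,w'$,*
$$\|Tw-Tw'\|_H^2+c\|Fw-Fw'\|_H^2\le\|w-w'\|_H^2.\tag{4}$$

*Proof.* The optimality condition in (2) is
$$A^\top\lambda^k-\tau r(x^{k+1}-x^k)\in\partial f(x^{k+1}).\tag{5}$$
So $w$ is fixed exactly when $A^\top\lambda\in\partial f(x)$ and $Ax=b$.

Now let $(x,\lambda)$ and $(x^+,\lambda^+)$ denote the differences of two inputs and of their images. Set $d=x^+-x$, $e=Ax^+$, $\mu=\lambda+\beta Ax$ and $\kappa=\beta(2-\gamma)/2$. Then $\mu^+:=\lambda^++\beta Ax^+=\mu-\beta\gamma e$. Monotonicity of $\partial f$ gives
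$$0\le\langle A^\top\lambda-\tau rd,x^+\rangle=\langle\mu,e\rangle-\beta\|e\|^2+\kappa\langle Ad,e\rangle-\langle Rd,x^+\rangle .$$
Insert the identities
$$2\langle\mu,e\rangle=\frac{\|\mu\|^2-\|\mu^+\|^2}{\beta\gamma}+\beta\gamma\|e\|^2,\qquad 2\langle Rd,x^+\rangle=\|x^+\|_R^2-\|x\|_R^2+\|d\|_R^2 .$$
The result is
$$\|(x,\lambda)\|_H^2-\|(x^+,\lambda^+)\|_H^2\ge d^\top\big(\tau r\mathbf I-\tfrac{2+\gamma}4\beta A^\top A\big)d+2\kappa\|e-\tfrac12Ad\|^2 .$$
The right side is positive definite in $(d,e)$, and $\|Fw-Fw'\|_H^2=\|d\|_R^2+\beta\gamma\|e\|^2$. This proves (4). ■

From now on, $\mathbb R^D$ carries the $H$-inner product, coordinates refer to an orthonormal basis, and we drop the subscript $H$. Put
$$u^k=Fw^k=w^k-w^{k+1},\qquad v_k=\|u^k\|.$$
By (4), the sequences $v_k$ and $\|w^k-w^*\|$ are nonincreasing for every $w^*\in\Omega^*$, and $c\sum_kv_k^2\le\|w^0-w^*\|^2$. Cluster points are therefore fixed, so $w^k$ converges to some $w^\infty\in\Omega^*$. Comparing with the saddle point nearest to $w^k$ gives
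$$\|w^k-w^\infty\|\le2\operatorname{dist}(w^k,\Omega^*).\tag{6}$$

Let $S(w,w')=\langle w-w',Fw-Fw'\rangle$. Expanding (4) gives, with $C_0=(1+c)/(2c)$,
$$\tfrac12\|Fw-Fw'\|^2\le S(w,w')\le C_0\big(\|w-w'\|^2-\|Tw-Tw'\|^2\big).\tag{7}$$

### 2.3 The convexified graph

Let $\mathcal C$ be the closed convex hull of the points $(w,Fw,\langle w,Fw\rangle)$, $w\in\mathbb R^D$. For $p=(z,y,\zeta)$ and $p'=(z',y',\zeta')$, set
$$\sigma(p,p')=\zeta+\zeta'-\langle z,y'\rangle-\langle z',y\rangle .$$
This function is affine in each argument and equals $S$ on the generating points. Since $\sigma(p,p')-\frac12\|y-y'\|^2$ is concave in each argument, (7) yields
$$\sigma(p,p')\ge\tfrac12\|y-y'\|^2\qquad(p,p'\in\mathcal C).\tag{8}$$
Direct expansion also gives
$$\langle z-z',y-y'\rangle=\sigma(p,p')-\tfrac12\sigma(p,p)-\tfrac12\sigma(p',p').\tag{9}$$

Consider a triple $\mathbf p=(p_1,p_2,p_3)\in\mathcal C^3$, with positions $\mathbf z=(z_i)$ and values $\mathbf y=(y_i)$. Taking indices modulo 3, define its *slack* and its *circulation* by
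$$s(\mathbf p)=\max_{i\ne j}\sigma(p_i,p_j),\qquad \Gamma(\mathbf z,\mathbf y)=\sum_{i=1}^3\langle z_i,y_{i+1}-y_{i-1}\rangle .$$
Write $|\mathbf z|=\max_i\|z_i\|$. The bilinear form $\Gamma$ is unchanged when all $z_i$ are translated by the same vector, and $|\Gamma(\mathbf z,\mathbf y)|\le6|\mathbf z||\mathbf y|$.

**Lemma 2.** *For all $\mathbf p,\mathbf p'\in\mathcal C^3$,*
$$\Gamma(\mathbf z',\mathbf y)-\Gamma(\mathbf z,\mathbf y')\le3s(\mathbf p)+3s(\mathbf p')+6|\mathbf z-\mathbf z'||\mathbf y-\mathbf y'|.$$

*Proof.* The left side equals $\sum_i[\sigma(p_i,p'_{i+1})-\sigma(p_i,p'_{i-1})]$. By (8), this is at most $\sum_{i\ne j}\sigma(p_i,p'_j)$. For each of the three pairs $\{i,j\}$,
$$\sigma(p_i,p'_j)+\sigma(p_j,p'_i)=\sigma(p_i,p_j)+\sigma(p'_i,p'_j)+\langle z_i-z'_i,y_j-y'_j\rangle+\langle z_j-z'_j,y_i-y'_i\rangle .$$
Adding the three identities proves the claim. ■

## 3 Convergence analysis

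In Sections 3.1–3.3, $T$ is any definable map of $\mathbb R^D$ that satisfies (4) and has a fixed point, and $w^k=T^kw^0\to w^\infty$.

A *gauge* is a definable nondecreasing function $\varphi:(0,1]\to(0,\infty)$ such that $\varphi(1)\ge1$ and $v^{-a}\varphi(v)$ is nonincreasing for some $a\in(0,1)$. Thus $\varphi(v)\ge v^a$, and $\varphi(v)/v$ is nonincreasing. We fix a gauge and assume
$$\|w^k-w^\infty\|\le\varphi(v_k)\qquad\text{whenever }0<v_k\le1.\tag{10}$$
Our goal is the estimate $kv_k\le C\varphi(v_k)$.

### 3.1 Rigidity of rotating triangles

Set
$$\Delta=\frac1{10(D+1)},\qquad\varepsilon=\frac{\Delta^2}{20(D+1)}.$$
For $v\in(0,1]$ and $h\ge1$, a *$(v,h)$-triangle* is a triple $\mathbf p\in\mathcal C^3$ with
$$\|z_i-w^\infty\|\le\varphi(v),\qquad\|y_i\|\le v,\qquad\|z_i-z_1\|\le2hv,\qquad\Gamma(\mathbf z,\mathbf y)\ge\varepsilon hv^2 .$$
Its *shape* is the pair $\hat{\mathbf z}=\big((z_i-z_1)/(hv)\big)_i$, $\hat{\mathbf y}=\mathbf y/v$. It satisfies $|\hat{\mathbf z}|\le2$, $|\hat{\mathbf y}|\le1$ and $\Gamma(\hat{\mathbf z},\hat{\mathbf y})\ge\varepsilon$. We measure shapes in the norm $|\hat{\mathbf z}|+|\hat{\mathbf y}|$.

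The *lifetime* of the triangle is $h^2v^2/s(\mathbf p)$. We have $\Gamma(\mathbf z,\mathbf y)\le6\varphi(v)v$ and $\Gamma(\mathbf z,\mathbf y)\le4hv\max_{i,j}\|y_i-y_j\|$. By (8), every triangle therefore satisfies
$$h\le\frac{6\varphi(v)}{\varepsilon v},\qquad\frac{h^2v^2}{s(\mathbf p)}\le\frac{32h^2}{\varepsilon^2}.\tag{11}$$

Let $\Lambda(v,h)$ be the largest lifetime of a $(v,h)$-triangle, with $\Lambda(v,h)=0$ if there is none. The maximum is attained. Indeed, $\mathcal C$ is closed and $\zeta_i\ge\langle z_i,y_i\rangle$ by (8), so the triangles with slack below a given bound form a compact set. By (O1), $\Lambda$ is definable.

**Lemma 3.** *Let $1<q\le2$. Let $t\mapsto(v_t,h_t,\mathbf p_t)$ be a continuous path on a compact interval, where $\mathbf p_t$ is a $(v_t,h_t)$-triangle. Assume that:*

- *$v_t$ is monotone with values in $[v/2,v]$;*
- *$h_t$ is nondecreasing and runs from $h$ to $qh$;*
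- *the shape has total variation at most $(q-1)\varepsilon/48$;*
- *the vertex $z_1$ has total variation at most $\ell$.*

*Then some $\mathbf p_t$ has lifetime at most $C(\ell/v+h)$, where $C$ depends only on $q$ and $D$.*

*Proof.* Since $z_i=z_1+h_tv_t\hat z_i$ and $\mathbf y=v_t\hat{\mathbf y}$, the variations of $\mathbf z$ and $\mathbf y$ are at most $\ell':=\ell+6hv$ and $2v$. Given an integer $N\ge1$, cut the path into $N$ pieces on each of which $\mathbf z$ has variation at most $\ell'/N$. Let $\bar s$ be the largest slack at the endpoints of the pieces.

For a piece with endpoints $t\le t'$, let $\delta$ denote the increment from $t$ to $t'$. Then
$$\begin{aligned}\frac{\Gamma(\mathbf z_{t'},\mathbf y_t)-\Gamma(\mathbf z_t,\mathbf y_{t'})}{v_tv_{t'}}&=\delta h\;\Gamma(\hat{\mathbf z}_t,\hat{\mathbf y}_t)+h_{t'}\Gamma(\delta\hat{\mathbf z},\hat{\mathbf y}_t)-h_t\Gamma(\hat{\mathbf z}_t,\delta\hat{\mathbf y})\\&\ge\varepsilon\,\delta h-24h\big(|\delta\hat{\mathbf z}|+|\delta\hat{\mathbf y}|\big).\end{aligned}$$
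By Lemma 2, the left side is at most $24v^{-2}\big(\bar s+\ell'|\delta\mathbf y|/N\big)$. Summing over the pieces gives
$$\frac{(q-1)\varepsilon h}2\le\frac{24N\bar s}{v^2}+\frac{48\ell'}{Nv}.$$
Take $N=\lceil192\ell'/((q-1)\varepsilon hv)\rceil$. The last term is then at most half of the left side, so
$$\bar s\ge\frac{(q-1)\varepsilon hv^2}{96N}\ge c'\,\frac{h^2v^3}{\ell'},\qquad c'=c'(q,D)>0.$$
The triangle with slack $\bar s$ has lifetime at most $4h^2v^2/\bar s\le4\ell'/(c'v)$. ■

### 3.2 Total lifetime over all scales

This is the only step that uses o-minimality.

**Lemma 4.** *There are $\bar v\in(0,1]$ and $C$, depending only on $T$, $w^\infty$ and $\varphi$, such that*
$$\sum_{j\ge0}\Lambda(v,2^j)\le C\,\frac{\varphi(v)}v\qquad(0<v\le\bar v).$$

*Proof.* *Step 1: a bound on each term.* Let $\Lambda^*(v)=\sup_{h\ge1}\Lambda(v,h)$, which is finite by (11). We claim that $v\Lambda^*(v)/\varphi(v)$ is bounded near $0$. If not, it tends to $+\infty$ as $v\to0$, by (O2).

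By (O3), for small $v$ we can select definably a scale $h(v)$ and a $(v,h(v))$-triangle $\mathbf p(v)$ of lifetime at least $\Lambda^*(v)/2$. By (11), for small $v$,
$$h(v)^2\ge\frac{\varepsilon^2\Lambda^*(v)}{64}\ge\frac{\varphi(v)}v\ge v^{a-1}.$$
By (O2), the function $h$, the coordinates of $\mathbf p$ and the coordinates of its shape are continuous and monotone near $0$. Hence $h(v)$ increases to $\infty$ as $v\downarrow0$. The shape is bounded, so its variation on $(0,v]$ tends to $0$ with $v$. The variation of $z_1$ on $(0,v]$ is at most $2D\varphi(v)$.

Put $q=2^{(1-a)/4}$. There are arbitrarily small $v$ with $h(v/2)\ge qh(v)$, since otherwise $h(2^{-j}v_0)=O(q^j)$ for a small $v_0$, contradicting $h(v)\ge v^{-(1-a)/2}$. For such a $v$, choose $v'\in[v/2,v)$ with $h(v')=qh(v)$, and apply Lemma 3 to the path from $v$ down to $v'$. Together with (11), it gives $\tilde v\in[v',v]$ with
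$$\tfrac12\Lambda^*(\tilde v)\le C\,\frac{\varphi(v)}v\le C\,\frac{\varphi(\tilde v)}{\tilde v},$$
where $C$ does not depend on $v$. This contradicts the divergence, and the claim follows.

*Step 2: summation.* By (O3), select definably a triangle $\mathbf p(v,h)$ of lifetime $\Lambda(v,h)$ wherever $\Lambda(v,h)>0$. By (O2) there is an integer $M$, independent of $v$, such that at most $M$ points cut $(1,\infty)$ into open intervals of two kinds:

- intervals on which $\Lambda(v,\cdot)=0$;
- intervals on which $\Lambda(v,\cdot)$ is positive, continuous and monotone, and the coordinates of $\mathbf p(v,\cdot)$ and of its shape are continuous and monotone.

Summed over the intervals of the second kind, the variation of the shape is bounded independently of $v$, and the variation of $z_1$ is at most $2D(M+1)\varphi(v)$.

Let $I_j=[2^{j-1},2^{j+1}]$. Call $j$ *regular* if $I_j$ lies in one interval of the second kind and the shape has variation at most $\varepsilon/48$ on $I_j$. The number of indices with $\Lambda(v,2^j)>0$ that are not regular is bounded independently of $v$. By Step 1, they contribute $O(\varphi(v)/v)$ to the sum.

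If $j$ is regular, monotonicity gives $\Lambda(v,\cdot)\ge\Lambda(v,2^j)$ on $[2^{j-1},2^j]$ or on $[2^j,2^{j+1}]$. Apply Lemma 3 on that interval, with $v$ constant and $q=2$. It gives
$$\Lambda(v,2^j)\le C(\ell_j/v+2^j),$$
where $\ell_j$ is the variation of $z_1$ on $I_j$. Over the regular indices, $\sum\ell_j\le4D(M+1)\varphi(v)$, and $\sum2^j\le12\varphi(v)/(\varepsilon v)$ by (11). This completes the proof. ■

### 3.3 Counting the iterations

We next show that iterations with residual comparable to $v$ produce triangles, apart from $O(\varphi(v)/v)$ exceptions. This step uses the finite dimension, but not definability.

**Lemma 5.** *For $v\in(0,1]$, the number $\mathcal N(v)$ of indices with $v/2<v_k\le v$ satisfies*
$$\mathcal N(v)\le C\Big(\frac{\varphi(v)}v+\sum_{j\ge0}\Lambda(v,2^j)\Big),$$
*where $C$ depends only on $C_0$ and $D$.*

*Proof.* Let $k_0$ be the first index with $v_{k_0}\le v$. All indices $k$ below are at least $k_0$, so $\|u^k\|\le v$ and $\|w^k-w^\infty\|\le\varphi(v)$.

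*Step 1: Abel means.* For $h\ge0$ let $\pi_j(h)=h^j/(1+h)^{j+1}$, $j\ge0$, with $\pi_0(0)=1$. These are nonincreasing probability weights with second moment $h+2h^2$. Define
$$p_k(h)=\sum_{j\ge0}\pi_j(h)\big(w^{k+j},u^{k+j},\langle w^{k+j},u^{k+j}\rangle\big)\in\mathcal C,$$
and call its first two components $W_k(h)$ and $U_k(h)$. As in linear semigroup theory, these means play the role of a resolvent. From $w^{k+j}=w^k-\sum_{l<j}u^{k+l}$ we get
$$W_k(h)=w^k-hU_k(h).\tag{12}$$

Put
$$b_k(h)=\sum_{j\ge0}\pi_j(h)S(w^k,w^{k+j}),\qquad B_k(h)=\sup_{N\ge1}\frac1N\sum_{i=0}^{N-1}b_{k+i}(h).$$
Telescoping (7) gives $\sum_{k\ge k_0}S(w^k,w^{k+j})\le C_0j^2v^2$. Hence $\sum_{k\ge k_0}b_k(h)\le3C_0h^2v^2$ for $h\ge1$. The one-sided Hardy–Littlewood inequality then gives
$$\#\{k\ge k_0:B_k(h)>t\}\le3C_0h^2v^2/t\qquad(h\ge1,\ t>0).\tag{13}$$
Indeed, this set can be covered, from left to right, by disjoint blocks on each of which the average of $b_k(h)$ exceeds $t$.

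Next we have
$$\sigma(p_k(h),p_k(g))=\sum_{i,j}\pi_i(h)\pi_j(g)S(w^{k+i},w^{k+j}).$$
Since $\pi_j(g)\le\pi_{j-i}(g)$, the terms with $i\le j$ sum to at most $\sum_i\pi_i(h)b_{k+i}(g)$. This is at most $B_k(g)$, because nonincreasing probability weights are mixtures of uniform weights on initial segments. The terms with $j<i$ are handled symmetrically. Thus
$$0\le\sigma(p_k(h),p_k(g))\le B_k(h)+B_k(g),\qquad B_k(0)=0.\tag{14}$$

*Step 2: good indices.* Let $J$ be the least integer with $2^J\ge8\varphi(v)/v$, so that $2^J\le16\varphi(v)/v$. Put $\xi=\varepsilon/12$. Call $k$ *good* if $B_k(2^j)\le\xi2^jv^2$ for $0\le j\le J$. By (13), at most $6C_02^J/\xi=O(\varphi(v)/v)$ indices are not good.

Fix a good $k$ with $v_k>v/2$. Write $V_h=U_k(h)/v$ and $m_h=\|V_h\|^2\le1$. By (9), (12) and (14), for distinct $h,g\in\{0,1,2,4,\dots,2^J\}$,
$$\Big|\langle V_h,V_g\rangle-\frac{hm_h+gm_g}{h+g}\Big|\le\xi.\tag{15}$$
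By (8) and (14), $\|V_0-V_1\|^2\le2\xi$. Since $\|V_0\|>1/2$, this gives $m_1>1/5$. By (12), $\|U_k(2^J)\|\le2\varphi(v)/2^J\le v/4$, so $m_{2^J}\le1/16$.

*Step 3: one scale carries a fixed part of this drop.* We claim that
$$m_h-m_{2h}\ge\varepsilon\qquad\text{for some }h=2^j,\ 0\le j<J.\tag{16}$$
Suppose not. For $i=0,\dots,D+1$, let $l_i=1/5-i\Delta\ge1/10$. Let $j_i$ be the first $j$ with $m_{2^j}\le l_i$, and set $h_i=2^{j_i}$. Every step lowers $m$ by less than $\varepsilon$, so
$$l_i-\varepsilon<m_{h_i}\le l_i,\qquad j_{i+1}-j_i\ge\frac{\Delta-\varepsilon}{\varepsilon}\ge\frac{\Delta}{2\varepsilon}.$$
For $i<i'$ it follows that $h_i/(h_i+h_{i'})\le1/(j_{i'}-j_i)\le2\varepsilon/\Delta$. By (15), for all $i,i'$,
$$\big|\langle V_{h_i},V_{h_{i'}}\rangle-l_{\max(i,i')}\big|\le\varepsilon+\xi+2\varepsilon/\Delta\le4\varepsilon/\Delta .$$

Now consider the $D+1$ vectors $V_{h_{i-1}}-V_{h_i}$, $1\le i\le D+1$. Their Gram matrix differs from $\Delta\mathbf I$ by at most $16\varepsilon/\Delta$ in each entry. In operator norm the difference is at most $16(D+1)\varepsilon/\Delta=4\Delta/5$. These vectors are therefore linearly independent, which is impossible in $\mathbb R^D$. This proves (16).

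*Step 4: the triangle.* For $h$ as in (16), let $\mathbf p=(p_k(0),p_k(h),p_k(2h))$. By (12) and (15),
$$\frac{\Gamma(\mathbf z,\mathbf y)}{hv^2}=\langle V_h,V_{2h}\rangle+\langle V_0,V_h\rangle-2\langle V_0,V_{2h}\rangle\ge\tfrac43(m_h-m_{2h})-4\xi\ge\varepsilon .$$
The other three conditions follow from convexity and (12), so $\mathbf p$ is a $(v,h)$-triangle. By (14),
$$B_k(h)+B_k(2h)\ge s(\mathbf p)\ge h^2v^2/\Lambda(v,h).$$
One of $B_k(h)$ and $B_k(2h)$ therefore exceeds $h^2v^2/(3\Lambda(v,h))$. For a given $h$, (13) allows this for at most $45C_0\Lambda(v,h)$ indices $k$. Summing over $h=2^j$ and adding the indices that are not good proves the lemma. ■

**Proposition 1.** *Let $T$ be definable, satisfy (4) and have a fixed point. Let $\varphi$ be a gauge for which (10) holds. Then*
$$k\,v_k\le C\,\varphi(v_k)\qquad\text{whenever }0<v_k\le1.$$
*The constant depends only on $T$, $w^\infty$, $\varphi$ and an upper bound for $\|w^0-w^\infty\|$.*

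*Proof.* Lemmas 4 and 5 give $\mathcal N(v)\le C\varphi(v)/v$ for $v\le\bar v$. At most $4\|w^0-w^\infty\|^2/(c\bar v^2)$ indices have $v_k>\bar v/2$. Moreover, $\varphi(2^jv)\le2^{ja}\varphi(v)$ and $\varphi(v)/v\ge1$. Hence, for $v\in(0,1]$,
$$\#\{k:v_k>v\}\le C'+\sum_{j\ge1,\ 2^jv\le\bar v}\mathcal N(2^jv)\le C'+C\,\frac{\varphi(v)}v\sum_{j\ge1}2^{-j(1-a)}\le C''\,\frac{\varphi(v)}v .$$
Take $v=v_k/2$. Since the residuals are nonincreasing, the left side is at least $k+1$, and the claim follows. ■

### 3.4 Nonergodic convergence rates

For $k\ge1$, we measure the error of the last iterate by
$$E_k=\|w^k-w^{k-1}\|+\|Ax^k-b\|+\operatorname{dist}\big(A^\top\lambda^k,\partial f(x^k)\big)+|\theta(x^k)-\theta^*| .$$

**Theorem 1.** *Assume that (1) has a saddle point, that $\theta$ and $\mathbb X$ are definable in an o-minimal structure, and that (3) holds. Let $w^k\to w^\infty$ be generated by DP-ALM from any starting point.*

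*(i) We have $E_k=o(1/k)$.*

*(ii) Suppose that $\operatorname{dist}(w,\Omega^*)\le C\|w-Tw\|^\alpha$ near $w^\infty$, for some $\alpha\in(0,1)$. Then*
$$E_k=O\big(k^{-\frac1{1-\alpha}}\big),\qquad\|w^k-w^\infty\|=O\big(k^{-\frac\alpha{1-\alpha}}\big),\qquad\sum_k\|w^{k+1}-w^k\|<\infty .$$

*(iii) If $\theta$ and $\mathbb X$ are semialgebraic, then the hypothesis of (ii) holds for some $\alpha\in(0,1)$.*

*Proof.* We first show that $E_k=O(v_{k-1})$. The dual update in (2) gives $\|Ax^k-b\|=O(v_{k-1})$, and (5) gives the same bound for the third term of $E_k$. The saddle point inequality and (5) yield, with Euclidean inner products,
$$\langle\lambda^\infty,Ax^k-b\rangle\le\theta(x^k)-\theta^*\le\langle\lambda^{k-1},Ax^k-b\rangle-\tau r\langle x^k-x^{k-1},x^k-x^\infty\rangle .$$
Since the iterates are bounded, the fourth term is also $O(v_{k-1})$. We may assume that $v_k>0$ for all $k$, as otherwise the sequence is eventually constant.

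By (O1) and Lemma 1, $T$ is definable and satisfies (4). Let $\mathbb B$ be a closed ball centered at $w^\infty$, small enough in case (ii) that the error bound holds on it. After discarding finitely many iterates, $w^k\in\mathbb B$ and $v_k\le1$ for all $k$. The function
$$\psi(t)=\max\{\operatorname{dist}(w,\Omega^*):w\in\mathbb B,\ \|Fw\|\le t\}\tag{17}$$
is definable and nondecreasing. By compactness, $\psi(t)\to0$ as $t\to0$.

Choose a rational $a\in(0,1)$, with $a\ge\alpha$ in case (ii), and set
$$\varphi(v)=\sup_{0<t\le1}\ \min\{1,(v/t)^a\}\,\big(2\psi(t)+t^a\big).$$
This is a gauge. It dominates $2\psi$, so (10) follows from (6). Splitting the supremum at a small value of $t$ shows that $\varphi(v)\to0$ as $v\to0$. Proposition 1 now gives $kv_k\le C\varphi(v_k)\to0$, which proves (i).

In case (ii), $2\psi(t)+t^a=O(t^\alpha)$ on $(0,1]$, so $\varphi(v)=O(v^\alpha)$. Proposition 1 gives $kv_k=O(v_k^\alpha)$, that is, $v_k=O(k^{-1/(1-\alpha)})$. This sequence is summable, and (10) gives the bound on $\|w^k-w^\infty\|$.

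For (iii), apply (O4) on $\mathbb B$ to the continuous semialgebraic functions $\operatorname{dist}(\cdot,\Omega^*)$ and $\|F(\cdot)\|$. ■

**Remark 1.** Let $\bar x^k=\frac1k\sum_{j=1}^kx^j$ and $\mu^k=\lambda^k+\beta(Ax^k-b)$. Summing the dual updates gives $A\bar x^k-b=(\mu^0-\mu^k)/(\beta\gamma k)$. Unless $\mu^0=\lambda^\infty$, the constraint violation of the average has exact order $1/k$. Under the assumptions of Theorem 1, the violation of the last iterate is then asymptotically smaller.

## 4 More discussions on DP-ALM

### 4.1 Optimality of the exponents

Let $\alpha\in(0,1)$ be rational and put $p=1+1/\alpha$. Consider the semialgebraic problem
$$\min\{|x_1|^p/p:\ x_2=0,\ x\in\mathbb R^2\}.$$
The iteration decouples. Near the origin, the $x_1$-component of $F$ has order $|x_1|^{p-1}$, while $F$ acts on $(x_2,\lambda)$ as an invertible linear map. So the error bound holds with exponent $1/(p-1)=\alpha$.

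Start from $x^0=(1,0)$ and $\lambda^0=0$. Then $x_2^k=\lambda^k=0$ and $x_1^k=x_1^{k+1}+(x_1^{k+1})^{p-1}/(\tau r)$. It follows that
$$(x_1^{k+1})^{2-p}-(x_1^k)^{2-p}\to\frac{p-2}{\tau r}.$$
Therefore $\|w^k\|$ has exact order $k^{-\alpha/(1-\alpha)}$, and $v_k$ has exact order $k^{-1/(1-\alpha)}$. Letting $\alpha\to0$ shows that no exponent larger than $1$ is valid for all semialgebraic problems.

When the saddle point is unique, the exponent is sharp for each individual problem.

**Proposition 2.** *Let the data be semialgebraic, let $\Omega^*=\{w^*\}$, and let (3) hold. Let $\mathbb B$ be a closed ball of positive radius centered at $w^*$, and write $\psi(v)\sim c_1v^\alpha$ for the function (17), as (O4) permits. If $\alpha<1$, then $\max_{w^0\in\mathbb B}\|w^k-w^*\|$ has exact order $k^{-\alpha/(1-\alpha)}$.*

*Proof.* The ball is invariant under $T$. For a large $C_1$, the gauge $\varphi(v)=C_1v^\alpha$ satisfies (10) for every $w^0\in\mathbb B$. The constant in Proposition 1 is then uniform over $\mathbb B$, as is the number of indices with $v_k>1$. This gives the upper bound.

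For the lower bound, let $k$ be large and put $v=(c_1/(4k))^{1/(1-\alpha)}$. Start at a point attaining $\psi(v)$. Every step has length at most $v$, so $\|w^k-w^*\|\ge\psi(v)-kv\ge c_1v^\alpha/4$. ■

### 4.2 Definability cannot be dropped

**Proposition 3.** *Let $A=(0,1,0)$, let (3) hold, and let $a_k>0$ tend to $0$. There is a compact convex set $\mathbb X\subset\mathbb R^3$ such that $\min\{x_3:x_2=0,\ x\in\mathbb X\}$ has a saddle point, and DP-ALM started at $w^0=0$ satisfies $v_k>a_k/\sqrt k$ for infinitely many $k$.*

*Proof.* We use a gliding hump construction. The $x$-update is a projection onto $\mathbb X$, so each iterate depends continuously on $\mathbb X$ in the Hausdorff metric. The constants below depend only on $\beta$, $\gamma$ and $\tau r$.

*One stage.* Let $K\subset[-1,1]^3$ be a polytope on which $x_3$ is minimized at a point $p$ with $p_2=0$. Given a small $\delta>0$, a choice $t_0=\pm\delta/2$ and $\omega\in[0,1]$, put
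$$I_\omega=\{(p_1+t,\ \omega(t-t_0),\ p_3-2\delta):|t|\le\delta\},\qquad K_\omega=\operatorname{conv}(K\cup I_\omega).$$
The segment $I_\omega$ lies within $3\delta$ of $p$. With $p'=(p_1+t_0,0,p_3-2\delta)$, the pair $(p',0)$ is a saddle point for $\mathbb X=K_\omega$. It is the only one when $\omega>0$, because $p'$ is then the only feasible point of $I_\omega$ and lies in its relative interior.

Write $\chi_k=x_1^k-p'_1$ and $q_k=(\chi_k,\lambda^k)$, and let $c_2>0$ be a small constant. The set $K_0$ does not depend on $t_0$. For $\omega=0$, choose $k_1$ with $v_{k_1}<c_2\delta$, and then choose $t_0$ so that $|\chi_{k_1}|\ge\delta/2$. For all small $\omega>0$, we still have $|q_{k_1}|>\delta/4$ and $v_k<c_2\delta$ for every $k\ge k_1$. Since $q_k\to0$, there is a last index $k_2\ge k_1$ with $|q_{k_2}|>\delta/4$. For $c_2$ small, $|q_{k_2+2}|\ge\delta/8$.

Let $k>k_2$. By (5), $x^{k+1}$ minimizes over $K_\omega$ the linear function
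$$x\mapsto x_3-\lambda^kx_2+\tau r\langle x^{k+1}-x^k,x\rangle .$$
For $c_2$ small, this function exceeds $p_3-\delta$ on $K$ and is below $p_3-\delta$ at $p'$. Hence $x^{k+1}\in I_\omega$. It lies in the relative interior, because $|\chi_{k+1}|\le\delta/4$. For $k\ge k_2+2$, the iteration is therefore
$$\chi_{k+1}=\chi_k+\frac{\omega\lambda^k}{\tau r(1+\omega^2)},\qquad\lambda^{k+1}=\lambda^k-\beta\omega\big(\gamma\chi_{k+1}+\chi_{k+1}-\chi_k\big).$$
Thus
$$q_{k+1}-q_k=\omega\big(\lambda^k/(\tau r),\,-\beta\gamma\chi_k\big)+O(\omega^2|q_k|).$$
The quantity $\tau r\chi_k^2+(\lambda^k)^2/(\beta\gamma)$ changes by a factor $1+O(\omega^2)$ at each step, since the first-order terms cancel. At $k=k_2+2+\lceil\omega^{-2}\rceil$ we therefore have
$$v_k\ge c_3\omega\delta\ge c_3\delta/\sqrt k$$
for a constant $c_3>0$. For small $\omega$, this index is as large as we wish and $v_k>a_k/\sqrt k$.

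*Induction.* Start from $K=\{0\}$ and repeat the stage, replacing $(K,p)$ by $(K_\omega,p')$. Choose the successive values $\delta_j$ with $\sum_j3\delta_j\le1$. By continuity, they can be taken to decrease so fast that each strict inequality already obtained also holds for the closure $\mathbb X$ of the union of the polytopes. The successive points $p$ converge to a feasible minimizer of $x_3$ over $\mathbb X$. This minimizer forms a saddle point with $\lambda=0$. ■

### 4.3 Relaxed and linearized versions of DP-ALM

Let $\theta=\theta_1+\theta_2$, where $\theta_1$ is convex with $L$-Lipschitz gradient and $\theta_2$ is proper, lower semicontinuous and convex. The two variants in [2, Section 4] are special cases of
$$\begin{cases}\hat x=\arg\min\limits_{x\in\mathbb X}\big\{\theta_2(x)+\langle\nabla\theta_1(x^k)-A^\top\lambda^k,x\rangle+\frac{\tau r}2\|x-x^k\|^2\big\},\\ \hat\lambda=\lambda^k-\beta\big[\gamma(A\hat x-b)+A(\hat x-x^k)\big],\\ w^{k+1}=w^k+\eta(\hat w-w^k).\end{cases}\tag{18}$$

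**Corollary 1.** *Assume that (1) has a saddle point and that $\theta_1$, $\theta_2$ and $\mathbb X$ are definable in an o-minimal structure. Let $\beta>0$, $\eta\in(0,2)$, $\gamma\eta\in(0,2)$ and*
$$\tau r>\frac{\eta(2+2\gamma-\gamma\eta)}4\,\beta\rho(A^\top A)+\frac L{2(2-\eta)}.$$
*Then (18) converges to a saddle point and $\|w^{k+1}-w^k\|=o(1/k)$. If the data are semialgebraic, then $\|w^{k+1}-w^k\|=O(k^{-1-\nu})$ for some $\nu>0$.*

*Proof.* The iteration map is definable, and its fixed points are the saddle points. The estimates for $v_k$ in Theorem 1 use nothing else except (4), so it suffices to verify (4) in a suitable norm.

Take differences as in Lemma 1, now with $d=\hat x-x$ and $e=A\hat x$. Then $x^+=x+\eta d$ and $\mu^+=\mu-\eta\beta\gamma e$. Put
$$\kappa=\tfrac{\beta(2-\gamma\eta)}2,\qquad R=\tau r\mathbf I-\big(\beta-\kappa(2-\eta)\big)A^\top A,\qquad\|w\|_H^2=\tfrac1\eta\|x\|_R^2+\tfrac1{\eta\beta\gamma}\|\mu\|^2 .$$
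By cocoercivity, the difference $g$ of the two gradients satisfies $\langle g,\hat x\rangle\ge-\frac L4\|d\|^2$. Monotonicity then gives
$$0\le\langle\mu,e\rangle-\beta\|e\|^2+\kappa(2-\eta)\langle Ad,e\rangle-\langle Rd,\hat x\rangle+\tfrac L4\|d\|^2 .$$
Use $2\langle Rd,\hat x\rangle=(\|x^+\|_R^2-\|x\|_R^2)/\eta+(2-\eta)\|d\|_R^2$, and expand $\langle\mu,e\rangle$ as before. This yields
$$\|w\|_H^2-\|w^+\|_H^2\ge(2-\eta)\,d^\top\Big(\tau r\mathbf I-\tfrac{\eta(2+2\gamma-\gamma\eta)}4\beta A^\top A\Big)d-\tfrac L2\|d\|^2+2\kappa\big\|e-\tfrac{2-\eta}2Ad\big\|^2 .$$
By assumption, the right side is positive definite in $(d,e)$. The matrix $R$ dominates the matrix in parentheses, so $H$ is positive definite. Finally, $\|w-w^+\|_H^2=\eta\|d\|_R^2+\eta\beta\gamma\|e\|^2$. Hence (4) holds. ■

## 5 Concluding remarks

On tame problems with a saddle point, the last iterate of DP-ALM has errors $o(1/k)$, without averaging, anchoring or restarts. On semialgebraic problems, the exponent of the error bound gives the sharp rates of Theorem 1(ii). Two questions are left open. First, the constants come from a non-effective selection argument, and explicit bounds for semidefinite programs would be of interest. Second, we have proved finite length only under a Hölder error bound, and we do not know whether it holds in every o-minimal structure.

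## References

[1] H. Attouch, J. Bolte, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Program., 116: 5–16, (2009)

[2] J. Bai, S. Rao, D. Han, R. Sun, *Double-proximal augmented Lagrangian methods with improved convergence condition*, preprint

[3] S. Banert, M. Upadhyaya, P. Giselsson, *The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998, (2023)

[4] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, (1998)

[5] J. Borwein, G. Li, M. Tam, *Convergence rate analysis for averaged fixed point iterations in common fixed point problems*, SIAM J. Optim., 27: 1–33, (2017)

[6] R. Burachik, B. Svaiter, *Maximal monotone operators, convex functions and a special family of enlargements*, Set-Valued Anal., 10: 297–316, (2002)

[7] A. Chambolle, T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40: 120–145, (2011)

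[8] K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao, *ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound*, arXiv:2608.16610, (2026)

[9] D. Davis, W. Yin, *Convergence rate analysis of several splitting schemes*, arXiv:1406.4834, (2014)

[10] S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ., 20: 59–65, (1988)

[11] G. Gu, J. Yang, *Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems*, SIAM J. Optim., 30: 1905–1921, (2020)

[12] B. He, F. Ma, X. Yuan, *Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems*, IMA J. Numer. Anal., 40: 1188–1216, (2020)

[13] X. Jiang, *Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming*, arXiv:2607.08035, (2026)

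[14] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48: 769–783, (1998)

[15] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., 15: 405–418, (2021)

[16] T. Liu, B. Lourenço, *Concrete convergence rates for common fixed point problems under Karamata regularity*, preprint, (2024)

[17] M. Upadhyaya, *The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$*, arXiv:2604.06423, (2026)

[18] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, (1998)

[19] A. Wilkie, *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*, J. Amer. Math. Soc., 9: 1051–1094, (1996)
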